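# The Price of an Unknown Hypothesis Class in Active Multi-group Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner divides $T$ samples among $d$ groups so as to minimize $\max_k\sigma_k^2/n_k$. Aznag, Cummings and Elmachtoub (2026) measure the difficulty of this task by the Variance Local Curvature (VLC) of a known hypothesis class. We show that the resulting rate cannot be attained when the class is unknown, even if there are only two nested smooth candidates. For $T=d^{\alpha+o(1)}$ with any $\alpha>1$, we determine exactly which pairs of worst-case regrets one policy can achieve on a scale family and on a scale–shape family containing it, leading constants included. For normal arms and $\alpha\ge3$, one policy can be asymptotically minimax on both classes if and only if the ratio of their curvatures is at most $27+8\sqrt{11}$. Beyond this threshold the loss grows like the square root of the ratio. The frontier changes form at $T=d^2$ and $T=d^3$. For heavy-tailed classes the loss is polynomial in $T/d$.

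**Key words:** active learning, multi-armed bandits, lower bounds, model selection, sparse detection.

## 1. Introduction

How fast a sampling rule can learn variances depends on what it may assume about the data. A survey designer who believes that all strata share a known coefficient of variation can read the variances off the sample means. She would like the full benefit of this belief when it is right, and no penalty when it is wrong. We determine when she can have both.

**Model.** We use the model of Aznag, Cummings and Elmachtoub (2026), henceforth ACE. An instance is a tuple $\boldsymbol D=(D_1,\dots,D_d)$ of laws with variances $\sigma_k^2\in(0,\infty)$. A policy $\pi$, possibly randomized, makes $T$ adaptive pulls, of which $n_k$ go to arm $k$. With $\lambda_k=\sigma_k^2/\|\boldsymbol\sigma\|_2^2$, its normalized regret is
$$
\mathrm{Regret}(\pi,\boldsymbol D)=\mathbb E\,\mathcal R,\qquad \mathcal R:=\max_{k\in[d]}\frac{T\lambda_k}{n_k}-1\ge0 .
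$$

**Benchmark.** For a known smooth class, ACE give a worst-case lower bound of order $\sqrt{d/(T\cdot\mathrm{VLC})}$. From Aznag et al. (2025) they derive an upper bound of order $\sqrt{d\log T/(T\cdot\mathrm{VLC})}$. The policy behind that upper bound is built from the class. We ask whether this knowledge can be removed.

**Achievable pairs.** Except in Section 3.2, $d\to\infty$ and $T=d^{\alpha+o(1)}$ for a fixed $\alpha\in(1,\infty)$. Put
$$
L=\log d,\qquad \zeta=\frac{\alpha-1}{2},\qquad \varepsilon=\sqrt{\frac{d\log d}{T}}=d^{-\zeta+o(1)} .
$$
Given classes $\mathcal H_1\subset\mathcal H_2$, call $(r_1,r_2)\in\mathbb R^2$ *achievable* if a single sequence of policies satisfies
$$
\sup_{\boldsymbol D\in\mathcal H_i^d}\mathrm{Regret}(\pi,\boldsymbol D)\le (r_i+o(1))\,\varepsilon\qquad\text{for both } i=1,2 .
$$

### 1.1. Our Contributions

1. *The exact frontier.* Theorem 2.1 gives the achievable set in closed form for regular pairs of classes. Besides the two VLCs, it involves a third curvature that depends on the budget exponent.

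2. *A limit on class-free guarantees.* No policy attains the benchmark upper bound on both classes with a constant independent of the classes. Corollary 2.2 gives the exact price and the threshold below which adaptation is free. Proposition 3.1 shows that without smoothness even the exponent of $T$ is lost.

3. *An optimal policy.* A plug-in allocation, mixed with the uniform allocation and preceded by a test of the smaller class, attains the whole frontier.

### 1.2. Related Work

The problem goes back to Antos et al. (2010) and Carpentier et al. (2011). The closest works are Aznag et al. (2025) and ACE, both of which take the class as known. We know of no earlier lower bound on adaptation to the class for this objective.

Trade-offs between nested models in estimation were studied by Hodges and Lehmann (1952), Bickel (1984) and Armstrong et al. (2023). For cumulative bandit regret, Pareto frontiers appear in Lattimore (2015) and Zhu and Nowak (2022). Genalti and Metelli (2026) find one for unknown heavy tails, and Proposition 3.1 is an analogue of their result for the max-risk objective.

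Two of our tools come from sparse detection. Truncated second moments and tests based on threshold counts are due to Ingster (1997) and Donoho and Jin (2004); see also Cai and Wu (2014). Re-measuring suspicious coordinates is the idea of distilled sensing (Haupt et al. 2011, Castro 2014). In our problem the regret guarantee itself limits how many arms can be re-measured, and this produces a second detection boundary.

### 1.3. Paper Structure and Notation

Section 2 states the main theorem, Section 3 treats examples, and Section 4 outlines the argument. The appendices contain the proofs.

We write $o_P$ and $O_P$ for orders in probability, and $\tilde O,\tilde\Omega$ hide powers of $\log T$. A sequence $Z$ satisfies the *large deviation principle* (LDP) with speed $L$ and rate $\mathcal I$ if $\Pr(Z\in F)\le e^{-L(\inf_F\mathcal I-o(1))}$ for closed $F$, and $\Pr(Z\in G)\ge e^{-L(\inf_G\mathcal I+o(1))}$ for open $G$.

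## 2. Hidden Curvature and Main Theorem

Let $(F_\eta)$ be unit-variance laws indexed by an open interval containing $0$. Let $P_{\theta,\eta}$ be the law of $e^{\theta/2}X$ for $X\sim F_\eta$, so that $\theta\in\mathbb R$ is the log-variance. Our classes are
$$
\mathcal H_1=\{P_{\theta,0}\}\ \subset\ \mathcal H_2=\{P_{\theta,\eta}\}.
$$
Write $\mathcal I_\eta$ for half the Fisher information at $(\theta,\eta)$, viewed as a quadratic form on $\mathbb R^2$, and set
$$
v_1=\mathcal I_0(1,0),\qquad v(\eta)=\min_y\mathcal I_\eta(1,y),\qquad v_2=\inf_\eta v(\eta).
$$
For smooth classes, Lemma 3.1 of ACE identifies $v_i$ with the VLC of $\mathcal H_i$. Our proofs use only the definitions above.

**Assumption 2.1 (Regular pair).** The laws are mutually absolutely continuous, each $\mathcal I_\eta$ is positive definite, and $v_2>0$. In addition:

**(A1)** For all $\eta$, $s>0$ and $h,h'\in\mathbb R^2$, as $t\to0$,
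$$
\log\int (dP_{(0,\eta)+th})^{1+s}(dP_{(0,\eta)+th'})^{-s}=s(1+s)\,t^2\,\mathcal I_\eta(h-h')+o(t^2).
$$

**(A2)** There are estimators $(\hat\theta,\hat\eta)$ based on $N$ observations for which the law of $(\hat\theta-\theta,\hat\eta)$ does not depend on $\theta$. Whenever $N,L\to\infty$ with $L=O(\log N)$:

- (i) $\sup_\eta\Pr(|\hat\theta-\theta|>t\sqrt{L/N})\le e^{-(v_2t^2-o(1))L}$ for each $t>0$;
- (ii) along any sequence $\eta\to0$, the vector $\sqrt{N/L}\,(\hat\theta-\theta,\hat\eta-\eta)$ satisfies the LDP with speed $L$ and rate $\mathcal I_0$;
- (iii) for each $c>0$, eventually $\sup_{|\eta|\ge c}\Pr(|\hat\eta|\le c/2)\le e^{-2L}$.

Thus divergences are locally quadratic, and efficient estimators have Gaussian moderate deviations. Lemma 3.1 below verifies this for normal arms.

Define $a_i=v_i^{-1/2}$ and $b=\sqrt{1/v(0)-1/v_1}$, so that $a_1^2+b^2\le a_2^2$. Multiplying $\eta$ by a nonzero constant and completing the square, we may assume
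$$
\mathcal I_0(a_1u+bw,\;w)=u^2+w^2 .\tag{2.1}
$$
The coordinate $u$ moves along $\mathcal H_1$, and $w$ moves orthogonally to it.

**Definition 2.1 (Hidden curvature).** Let
$$
K_\zeta=\Big\{(u,w)\in[0,\infty)^2:\ u^2+2w^2\le\tfrac12,\quad u^2+2w\sqrt\zeta\le\zeta\Big\},
$$
$$
A=\max\Big\{a_1,\ \max_{(u,w)\in K_\zeta}(a_1u+bw)\Big\}.
$$
The *hidden curvature* of the pair is $A^{-2}$. By Cauchy–Schwarz, $a_1\le A\le a_2$.

### 2.1. Main Result

**Theorem 2.1 (Exact frontier).** *Under Assumption 2.1, $(r_1,r_2)$ is achievable if and only if $r_1\ge a_1$, $r_2\ge a_2$, and*
$$
\Big(r_1+\sqrt{r_1^2-a_1^2}\Big)\Big(r_2+\sqrt{r_2^2-A^2}\Big)\ \ge\ A^2 .\tag{2.2}
$$

The set $K_\zeta$ describes the departures from $\mathcal H_1$ that do harm and still escape detection. Scale a departure $(u,w)$ so that one arm's samples carry KL divergence $(u^2+w^2)\log d$, and apply it to $d^\chi$ arms.

- If $\chi>u^2+w^2$, one of these arms looks unperturbed and is under-sampled.
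- If $\chi>\frac12-w^2$ as well, a test that pools all arms notices the departure.
- If $\chi>(\sqrt\zeta-w)^2$, one perturbed arm ranks among the $\varepsilon d$ most suspicious, and the policy can afford to re-measure about that many.

Requiring the first condition and excluding the other two gives the two inequalities in $K_\zeta$.

### 2.2. Discussions

**Known classes.** The two ends of the frontier recover the known-class problem. The worst-case lower bound of ACE can be raised by a factor of order $\sqrt{\log d}$, and by no more.

**Corollary 2.1.** *The minimax regret over $\mathcal H_i^d$ is $(1+o(1))\sqrt{d\log d/(v_iT)}$.*

**The price of adaptation.** Let $\mathrm{Price}$ be the least value of $r_2/a_2$ such that $(a_1,r_2)$ is achievable. This is the factor lost on $\mathcal H_2$ by the best policy that is asymptotically minimax on $\mathcal H_1$.

**Corollary 2.2.** *Suppose that $v(0)=v_2$, and let $\varrho=v_1/v_2$.*

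*(i) If $\alpha\ge3$, then*
$$
\mathrm{Price}=\max\Big\{1,\ \frac{\varrho+5}{8\sqrt\varrho}\Big\}.
$$
*Hence one policy is asymptotically minimax on both classes if and only if $\varrho\le27+8\sqrt{11}\approx53.5$.*

*(ii) If $\alpha\le2$ and $\varrho\ge2$, then*
$$
\mathrm{Price}=\max\Big\{1,\ \frac1{2\sqrt\varrho}+\frac{(\alpha-1)\varrho^{3/2}}{16(\varrho-1)}\Big\}.
$$

*(iii) For every $\alpha>1$, $\mathrm{Price}\sim\min(1,\zeta)\sqrt\varrho/8$ as $\varrho\to\infty$. Moreover, every achievable pair satisfies*
$$
\frac{r_1}{a_1}\cdot\frac{r_2}{a_2}\ \ge\ \frac{\min(1,\zeta)}{16}\cdot\frac{\varrho-1}{\sqrt\varrho}.
$$

By (iii), every policy loses a factor of order at least $\varrho^{1/4}$ on one of the two classes. Since $\log T\sim\alpha\log d$, the logarithm in the benchmark upper bound cannot absorb this loss.

## 3. The Price for Specific Classes

### 3.1. Normal Arms

Fix $\gamma\in\mathbb R$. Let $\mathcal H_2$ consist of all normal laws, and let $\mathcal H_1=\{\mathrm{Normal}(\gamma\sigma,\sigma^2):\sigma>0\}$.

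**Lemma 3.1.** *This pair satisfies Assumption 2.1, with $v_1=(2+\gamma^2)/8$ and $v(\eta)\equiv v_2=1/4$.*

The ratio $\varrho=1+\gamma^2/2$ takes every value in $[1,\infty)$. For $\alpha\ge3$, the designer of Section 1 can act on her belief at no cost exactly when $\gamma^2\le52+16\sqrt{11}$. This corresponds to a coefficient of variation of at least about $9.76\%$.

### 3.2. Beyond the Smoothness Assumption

The next result is non-asymptotic. Let $\mathcal G$ be the class of centered normal laws. For $p\in(1,2]$, let $\mathcal M_p$ consist of the laws with $0<\sigma<\infty$ and $\mathbb E|X-\mu|^{2p}\le4\sigma^{2p}$. Then $\mathcal G\subset\mathcal M_2\subset\mathcal M_p$.

**Proposition 3.1.** *Let $d\ge2$.*

*(i) Suppose $d/T\le R\le(d/T)^{1-1/p}/64$. A policy with regret at most $R$ on $\mathcal G^d$ has regret at least $\frac1{240}\big(\frac{d}{64TR}\big)^{p-1}$ on some instance in $\mathcal M_p^d$.*

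*(ii) There is a constant $C_p$ such that, for each integer $B\in[C_p\log T,\,T/(6d)]$, a policy that does not use $p$ has regret at most $C_p[Bd/T+(\log T/B)^{p-1}]$ on $\mathcal M_p^d$.*

For example, take three moments ($p=3/2$), with $T/d$ at least a fixed positive power of $T$. Knowing the class gives regret $\tilde O((d/T)^{1/3})$. A policy that keeps the rate $\tilde O(\sqrt{d/T})$ on normal arms must pay $\tilde\Omega((d/T)^{1/4})$, and $B\approx\sqrt{T/d}$ attains both of these rates.

## 4. Proof Outline

**(i) The two classes compete for one budget.** We use two blocks of arms with different base variances. In the first block, the true variances vary within $\mathcal H_1$. In the second, a few arms leave $\mathcal H_1$. Each guarantee forces a minimum allocation on almost every arm of the corresponding block, and the two allocations must fit within $T$.

**(ii) Hiding from an adaptive policy.** We plant decoys in $\mathcal H_1$ that share the $u$-coordinate of the departing arms, so that only $w$ is visible. A policy with regret $O(\varepsilon)$ can substantially oversample only about $\varepsilon d$ arms. We reveal the laws of those arms and show that the departure still goes unnoticed.

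**(iii) Matching the bound.** Mixing a plug-in allocation with weight $\beta\varepsilon$ of the uniform allocation turns a largest normalized underestimate $V$ into regret at most $\varepsilon(\beta+V^2/(4\beta))$, to leading order, for every variance profile. A specification test keeps $V$ near $a_1$ on $\mathcal H_1$. On $\mathcal H_2$, it keeps $V$ below about $A$ unless it rejects.

## 5. Conclusions

The VLC determines the worst-case regret of a known regular class. When the class is uncertain, the regret also depends on how much variance can be hidden from the policy's own tests. The exact frontier proved here is asymptotic in $d$ and concerns a scale family inside a family with one shape parameter. Exact frontiers for fixed $d$, and for longer chains of classes, remain open.

## References

- Antos A, Grover V, Szepesvári C (2010) Active learning in heteroscedastic noise. *Theoret. Comput. Sci.* 411.
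- Armstrong TB, Kline P, Sun L (2023) Adapting to misspecification. arXiv:2305.14265.
- Aznag A, Cummings R, Elmachtoub AN (2025) An active learning framework for multi-group mean estimation. arXiv:2505.14882.
- Aznag A, Cummings R, Elmachtoub AN (2026) A complexity measure for active learning in multi-group mean estimation. arXiv:2606.14690.
- Bickel PJ (1984) Parametric robustness: small biases can be worthwhile. *Ann. Statist.* 12.
- Bubeck S, Cesa-Bianchi N, Lugosi G (2013) Bandits with heavy tail. *IEEE Trans. Inform. Theory* 59.
- Cai TT, Wu Y (2014) Optimal detection of sparse mixtures against a given null distribution. *IEEE Trans. Inform. Theory* 60.
- Carpentier A, Lazaric A, Ghavamzadeh M, Munos R, Auer P (2011) Upper-confidence-bound algorithms for active learning in multi-armed bandits. *ALT*.
- Castro RM (2014) Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli* 20.
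- Dembo A, Zeitouni O (1998) *Large Deviations Techniques and Applications*, 2nd ed. Springer.
- Donoho D, Jin J (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.
- Genalti G, Metelli AM (2026) Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Haupt J, Castro RM, Nowak R (2011) Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* 57.
- Hodges JL, Lehmann EL (1952) The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23.
- Ingster YI (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Lattimore T (2015) The Pareto regret frontier for bandits. *NeurIPS*.
- Zhu Y, Nowak R (2022) Pareto optimal model selection in linear bandits. *AISTATS*.

## Appendix A. Proof Overview of Theorem 2.1

### A.1. The Adversarial Construction

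Fix positive numbers $f_1,f_2,x_1,x_2$ with $f_1+f_2=f_1x_1+f_2x_2=1$. Split the arms into blocks $B_i$ of sizes $d_i=f_id+O(1)$, and put
$$
\bar n_i=\frac{Tx_i}{d_1x_1+d_2x_2},\qquad \bar N_i=\lceil(1+1/L)\bar n_i\rceil,\qquad t_i=\sqrt{L/\bar N_i}=\frac{(1+o(1))\,\varepsilon}{\sqrt{x_i}}.
$$
Fix $u_1\in(0,1)$ and $(u,w)$ in the interior of $K_\zeta$. We can then choose $\chi$ with
$$
u^2+w^2<\chi<\min\{\tfrac12-w^2,\ (\sqrt\zeta-w)^2\}.\tag{A.1}
$$
We use the following five laws.

| Law | $\theta$ | $\eta$ |
|---|---|---|
| $P_1$ | $\log x_1$ | $0$ |
| $Q_1$ | $\log x_1+t_1a_1u_1$ | $0$ |
| $P_2$ | $\log x_2$ | $0$ |
| $M$ (decoy) | $\log x_2+t_2a_1u$ | $0$ |
| $Q_2$ | $\log x_2+t_2(a_1u+bw)$ | $t_2w$ |

Under the prior $\mathbb P_1$, the arms receive their laws independently. An arm of $B_1$ is $Q_1$ with probability $1/L$ and $P_1$ otherwise. An arm of $B_2$ is $M$ with probability $1/L$ and $P_2$ otherwise. The prior $\mathbb P_2$ further replaces each arm of $B_2$ by $Q_2$, independently with probability $\phi=d^{\chi-1}$. Thus $\mathbb P_i$ is supported on $\mathcal H_i^d$.

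Give each arm an infinite stack of observations, which the policy reads in order. Call $k\in B_i$ *opened* if $n_k>\bar N_i$, and let $\mathcal O$ be the set of opened arms. Let $\mathcal F$ be generated by the policy's transcript, the first $\bar N_i$ entries of every stack in $B_i$, and the laws of the opened arms.

**Lemma A.1 (Indistinguishability).** *If $\mathbb E_1\mathcal R=O(\varepsilon)$, the total variation distance between $\mathbb P_1$ and $\mathbb P_2$ on $\mathcal F$ tends to zero.*

**Lemma A.2 (Budget inequality).** *If $(r_1,r_2)$ is achievable, then $r_1\ge a_1$ and $r_2\ge a_2$. Moreover, for all $f_i,x_i$ as above and all $(u,w)\in K_\zeta$,*
$$
f_1\big(a_1\sqrt{x_1}-r_1x_1\big)+f_2\big((a_1u+bw)\sqrt{x_2}-r_2x_2\big)\le0 .\tag{A.2}
$$

### A.2. The Policy

Fix $\beta,\kappa>0$, and $\delta\in(0,1]$ with $8b\delta\le\kappa$. Let $m=\lceil1/\varepsilon\rceil$, so that $md=O(\varepsilon T/L)$.

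**Step 1: pilot.** Pull every arm $m$ times. Let $\tilde{\boldsymbol\lambda}$ be the vector of estimated variances, normalized to sum to one.

**Step 2: main sample.** Draw $N_k=2\lceil(m+(1-1/L)\tilde\lambda_kT)/2\rceil$ fresh observations from arm $k$. Compute $\hat\theta_k$ and $z_k=\hat\eta_k\sqrt{N_k/L}$. Also compute $z_k'$ and $z_k''$ from the two halves of this sample, with the same multiplier $\sqrt{N_k/L}$. Call $k$ *flagged* if $|z_k|>\delta$.

**Step 3: audit.** Reject $\mathcal H_1$ if any of the following tests rejects.

- **(T1)** Reject if more than $d/L$ arms are flagged.
- **(T2)** For $t\in\delta\mathbb Z\cap(0,3]$, let $q_{k,t}$ be the probability that $z_k'>t$ when $\eta_k=0$, given $N_k$. It is known, because it does not depend on $\theta_k$. Reject if, for some such $t$,
$$
H_t:=\sum_k(\mathbf 1\{z_k'>t\}-q_{k,t})(\mathbf 1\{z_k''>t\}-q_{k,t})>L(1+\|\boldsymbol q_t\|_2).
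$$
- **(T3)** Let $S=\{k:z_k>\sqrt\zeta+\delta\}$. Reject if $\sum_{k\in S}N_k>\varepsilon T/L^2$. Otherwise draw $\lceil L\rceil N_k$ fresh observations from each $k\in S$, and reject if one of the new estimates of $\eta_k$ exceeds $\delta\sqrt{L/N_k}$.

**Step 4: completion.** After rejection, set $\beta^*=a_2/2$ and $\check\theta_k=\hat\theta_k$. After acceptance, set $\beta^*=\beta$ and
$$
\check\theta_k=\hat\theta_k+2a_2\sqrt{L/N_k}\;\mathbf 1\{k\text{ is flagged}\}.
$$
Let $\check\lambda_k=e^{\check\theta_k}/\sum_je^{\check\theta_j}$ and $\tau_k=\check\lambda_k+\beta^*\varepsilon/d$. Give each remaining pull to an arm minimizing its current count divided by $\tau_k$.

Steps 1–3 use at most $(1-1/L)T+O(\varepsilon T/L)\le T$ pulls for large $d$. Define
$$
e_k=(\hat\theta_k-\theta_k)\sqrt{N_k/L},\qquad \check e_k=(\check\theta_k-\theta_k)\sqrt{N_k/L},\qquad V=\max_k\,(-\check e_k)_+ .
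$$

**Lemma A.3 (Allocation).** *Uniformly over $\mathcal H_2^d$, there is an event $G$ with $\mathbb E[\mathcal R;G^c]=o(\varepsilon)$ on which $\mathcal R/\varepsilon$ is bounded by a constant and*
$$
\mathcal R/\varepsilon\le\beta^*+\frac{V^2}{4\beta^*}+o_P(1).
$$

**Lemma A.4 (Audit).** *The following hold uniformly over instances, with probability tending to one.*

*(a) On $\mathcal H_1^d$, the audit accepts and every unflagged arm has $e_k>-a_1-\kappa$.*

*(b) On $\mathcal H_2^d$, either the audit rejects or every unflagged arm has $e_k>-A-\kappa$.*

### A.3. Putting Everything Together: Proof of Theorem 2.1

By Lemma A.2 we may assume $r_1\ge a_1$ and $r_2\ge a_2$. Consider the intervals
$$
J_1=\{\beta>0:\beta+a_1^2/(4\beta)\le r_1\},\qquad J_2=\{\beta>0:\beta+A^2/(4\beta)\le r_2\}.
$$
They contain $a_1/2$ and $A/2$ respectively. Since $a_1\le A$, they intersect if and only if $\max J_1\ge\min J_2$. As $\min J_2=A^2/(4\max J_2)$, this is condition (2.2).

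**Necessity.** Suppose (2.2) fails, and choose $\beta$ strictly between $J_1$ and $J_2$. Then $a_1<2\beta<A$, so $A=a_1u+bw$ for some $(u,w)\in K_\zeta$. Take $x_1=(2\beta/a_1)^2>1$ and $x_2=(2\beta/A)^2<1$, and choose the $f_i$ so that $f_1x_1+f_2x_2=1$. Because $\beta\notin J_1\cup J_2$,
$$
a_1\sqrt{x_1}-r_1x_1>\beta(1-x_1),\qquad A\sqrt{x_2}-r_2x_2>\beta(1-x_2).
$$
The weighted sum of the right sides is zero. By (A.2), the pair is not achievable.

**Sufficiency.** Run the policy with $\beta\in J_1\cap J_2$. By (A2)(i) and a union bound, $\max_k|e_k|\le a_2+o_P(1)$. After rejection, Lemma A.3 therefore gives $\mathcal R/\varepsilon\le a_2+o_P(1)$. After acceptance, all flagged arms have $\check e_k\ge0$ with probability tending to one, so Lemma A.4 controls $V$. Since $\mathcal R/\varepsilon$ is bounded on $G$, we may take expectations. The policy achieves
$$
\Big(\beta+\frac{(a_1+\kappa)^2}{4\beta},\ \max\Big\{a_2,\ \beta+\frac{(A+\kappa)^2}{4\beta}\Big\}\Big).
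$$
A diagonal argument with $\kappa\downarrow0$ completes the proof. ∎

## Appendix B. Proof of Technical Lemmas

### Proof of Lemma A.1

**Step 1: likelihood ratios.** Let $P,P'$ be laws of block $i$ whose parameters differ by $t_ih$, and let $J=\mathcal I_0(h)>0$. Let $Z$ be the likelihood ratio of $P$ to $P'$ on $\bar N_i$ observations. By (A1) and scale invariance, $\mathbb E_PZ^s=d^{s(1+s)J+o(1)}$. Taking $s=1$, and then using Markov's inequality with $s=c/(2J)$, gives
$$
\mathbb E_PZ=d^{2J+o(1)},\qquad P(Z>d^{J+c})\le d^{-c^2/(4J)+o(1)}\quad(c>0).\tag{B.1}
$$
By (2.1), $J=u_1^2$ for $(P_1,Q_1)$, $J=u^2+w^2$ for $(P_2,Q_2)$, and $J=w^2$ for $(Q_2,M)$.

**Step 2: few arms are opened.** For $k\in B_i$ write $n_k=\bar n_i(1+\varepsilon y_k)$. We have $T\lambda_k=\bar n_i(1+O(\varepsilon))$ and $n_k\ge T\lambda_k(1-\mathcal R)$. Under $\mathbb P_1$, Markov's inequality gives $\mathcal R=O_P(\varepsilon)$. Hence
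$$
\min_ky_k\ge-O_P(1),\qquad \sum_i\bar n_i\sum_{k\in B_i}y_k=0,\qquad \sum_k|y_k|=O_P(d),\tag{B.2}
$$
where the third statement follows from the first two. An opened arm has $y_k>1/(\varepsilon L)$, so $|\mathcal O|=O_P(\varepsilon Ld)$.

**Step 3: the density on $\mathcal F$.** Given the laws of the arms, the likelihood of the observed entries is a product over arms, times a policy factor that does not involve those laws. For $k\in B_2$, evaluate on the first $N=\bar N_2$ entries the ratio
$$
\ell_k=\frac{dQ_2^{\otimes N}}{d\big[(1-1/L)P_2^{\otimes N}+M^{\otimes N}/L\big]}\ \le\ L\,\frac{dQ_2^{\otimes N}}{dM^{\otimes N}}.
$$
Under $\mathbb P_1$ the $\ell_k$ are i.i.d. with mean one. On $\mathcal F$, the part of $\mathbb P_2$ that is absolutely continuous with respect to $\mathbb P_1$ has density
$$
\Lambda=(1-\phi)^{|B_2\cap\mathcal O|}\prod_{k\in B_2\setminus\mathcal O}(1-\phi+\phi\ell_k).
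$$
Let $\bar\ell=Ld^{2w\sqrt\zeta-w^2}$ and $\ell_k'=\ell_k\mathbf 1\{\ell_k\le\bar\ell\}$. We have $1-\phi+\phi\ell_k\ge(1-\phi)(1+\phi\ell_k')$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Therefore
$$
\log\Lambda\ge\phi\sum_{k\in B_2}(\ell_k'-1)-\phi^2\sum_{k\in B_2}(1+\ell_k'^2)-\phi\bar\ell\,|\mathcal O|.\tag{B.3}
$$
Apply (B.1) to $(Q_2,M)$ with $c=2w(\sqrt\zeta-w)>0$. It gives
$$
\phi d\,(1-\mathbb E_1\ell_k')=\phi d\,Q_2^{\otimes N}(\ell_k>\bar\ell)\le d^{\chi-(\sqrt\zeta-w)^2+o(1)},
$$
$$
\phi^2d\,\mathbb E_1\ell_k^2=\phi^2d\,\mathbb E_{Q_2}\ell_k\le d^{2\chi-1+2w^2+o(1)}.
$$
Both bounds vanish by (A.1). By the inequalities of Chebyshev and Markov, the first two terms of (B.3) are $o_P(1)$. By Step 2, the last term has size $O_P(d^{\chi-(\sqrt\zeta-w)^2+o(1)})=o_P(1)$. So the total variation distance, which equals $\mathbb E_1(1-\Lambda)_+$, tends to zero. ∎

### Proof of Lemma A.2

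By continuity it suffices to treat interior points $(u,w)$. Put $c_1=a_1u_1/\sqrt{x_1}$ and $c_2=(a_1u+bw)/\sqrt{x_2}$. Under either prior, only $O_P(d/L)$ arms differ from $P_1$ and $P_2$, and their variances differ by $O(\varepsilon)$. Hence every arm with law $Q_i$ has
$$
T\lambda_k=\bar n_i(1+c_i\varepsilon+o_P(\varepsilon)).\tag{B.4}
$$

**Step 1: almost every arm could be $Q_i$.** For $k\in B_i$, consider the $\mathbb P_i$-posterior probability of $D_k=Q_i$ given the first $\bar N_i$ entries of its stack. Call $k$ *plausible* if this probability is at least $L^2/d$.

Suppose those entries are drawn from $P_i$. For $i=1$, (B.1) shows that the posterior odds are at least $d^{-u_1^2-o_P(1)}$. For $i=2$, the odds are at least $\phi\ell_k\ge d^{\chi-1-u^2-w^2-o_P(1)}$. Here we used (B.1) and the fact that the mixture in the denominator of $\ell_k$ has density $O_P(1)$ relative to $P_2^{\otimes N}$, since that density has mean one. Both limiting exponents exceed $-1$. So under $\mathbb P_1$, all but $o_P(d)$ arms are plausible.

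**Step 2: the budget constraint.** Let $S_i$ consist of the $\lceil d/L\rceil$ plausible arms of $B_i$ with the smallest counts, with ties broken by index. Let $Y_i=\max_{k\in S_i}y_k$. If there are too few plausible arms, which has vanishing probability, set $Y_i=0$. These objects are $\mathcal F$-measurable.

Under $\mathbb P_1$, all but $o_P(d)$ arms of $B_i$ have $y_k\ge Y_i$. By (B.2), $Y_i=O_P(1)$ and $Y_i\le d_i^{-1}\sum_{k\in B_i}y_k+o_P(1)$. Since $d_i\bar n_i/T\to f_ix_i$, we obtain
$$
f_1x_1Y_1+f_2x_2Y_2\le o_P(1).\tag{B.5}
$$
Also $S_i\cap\mathcal O=\emptyset$ with probability tending to one, because $1/(\varepsilon L)\to\infty$. By Lemma A.1, these statements hold under $\mathbb P_2$ as well.

**Step 3: the regret constraint.** Given $\mathcal F$, the laws of the unopened arms are independent, with the posteriors of Step 1. This follows from the product form of the prior and the likelihood. So under $\mathbb P_i$, when $S_i\cap\mathcal O=\emptyset$, the set $S_i$ contains a $Q_i$ arm with conditional probability at least $1-(1-L^2/d)^{d/L}\ge1-1/d$. By (B.4),
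$$
\mathcal R/\varepsilon\ge c_i-Y_i-o_P(1)\qquad\text{under }\mathbb P_i.
$$

Let $\bar c=\sum_if_ix_ic_i/\min_if_ix_i$ and $X_i=\min\{\bar c,(c_i-Y_i)_+\}$. Since $\mathcal R\ge0$ and $X_i$ is bounded and $\mathcal F$-measurable,
$$
r_i\ge\mathbb E_iX_i-o(1)=\mathbb E_1X_i-o(1).
$$
By (B.5) and the choice of $\bar c$, we have $\sum_if_ix_iX_i\ge\sum_if_ix_ic_i-o_P(1)$ under $\mathbb P_1$. Hence $\sum_if_ix_ir_i\ge\sum_if_ix_ic_i$. Letting $u_1\uparrow1$ gives (A.2).

**Step 4: one class.** Repeat the argument with block 1 alone and $f_1=x_1=1$. Only $\mathbb P_1$ is needed, and the conclusion is $r_1\ge a_1$. Repeat it once more with $P_1=P_{0,\eta}$ and $Q_1=P_{(0,\eta)+t_1h}$, where $h=(h_1,h_2)$ satisfies $0<\mathcal I_\eta(h)<1$. This prior is supported on $\mathcal H_2^d$, and (B.1) holds with $J=\mathcal I_\eta(h)$. We get $r_2\ge h_1$. The supremum of $h_1$ over all such $\eta$ and $h$ is $a_2$. ∎

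### Proof of Lemma A.3

All sample sizes are at least $m=d^{\zeta+o(1)}$, so (A2) applies. Choose $C$ with $v_2C^2\ge2\alpha+2$. Let $G$ be the event that every pilot error in $\theta_k$ is at most $C\sqrt{L/m}$ and every $|e_k|\le C$. By (A2)(i), $\Pr(G^c)\le T^{-2}$ for large $d$. Since $\mathcal R\le T$, we have $\mathbb E[\mathcal R;G^c]\le1/T=o(\varepsilon)$.

Work on $G$. The $\check e_k$ are bounded. The ratios $\tilde\lambda_k/\lambda_k$ and $\check\lambda_k/\lambda_k$ are $1+o(1/L)$, and $N_k\ge(1-2/L)T\lambda_k$.

**Step 1: completion.** Let $\omega=\min_kn_k/\tau_k$ at time $T$. An arm pulled in the completion step ends with $n_k\le\omega\tau_k+1$. Any other arm has at most $(1-\frac1{2L})T\tau_k+2m+2$ pulls, apart from those made in (T3), which total $o(\varepsilon T)$. Summing over the arms gives
$$
T\le\max\{\omega,(1-\tfrac1{2L})T\}(1+\beta^*\varepsilon)+o(\varepsilon T).
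$$
Since $\varepsilon=o(1/L)$, the maximum must be $\omega$. Thus $T/\omega\le1+\beta^*\varepsilon+o(\varepsilon)$.

**Step 2: the target.** Put $s_k=d\lambda_k$, $\xi_k=\check\theta_k-\theta_k$, $W=\sum_k\lambda_ke^{\xi_k}$ and $U^2=d^{-1}\sum_k\check e_k^2$. We have $\sqrt{L/N_k}\le(1+o(1))\varepsilon/\sqrt{s_k}$. By Cauchy–Schwarz,
$$
\log W\le2\sum_k\lambda_k|\xi_k|\le3\varepsilon U.
$$
Using $e^x\ge1+x$ and then minimizing over $s_k>0$,
$$
\frac{\tau_k}{\lambda_k}=\frac{e^{\xi_k}}W+\frac{\beta^*\varepsilon}{s_k}
\ge1-3\varepsilon U+\varepsilon\Big(\frac{\beta^*}{s_k}-\frac{(1+o(1))V}{\sqrt{s_k}}\Big)
\ge1-\varepsilon\Big(3U+\frac{V^2}{4\beta^*}+o(1)\Big).
$$
Since $1+\mathcal R\le(T/\omega)\max_k\lambda_k/\tau_k$, we get
$$
\mathcal R/\varepsilon\le\beta^*+V^2/(4\beta^*)+3U+o(1),
$$
which is bounded on $G$. Finally, each $e_k\to0$ in probability, uniformly in $k$, by (A2)(i). By (T1), $\check e_k\ne e_k$ for at most $d/L$ arms. Hence $\mathbb E[U^2;G]\to0$. ∎

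### Proof of Lemma A.4

Condition on the pilot. The $N_k\ge m$ are then fixed, $\sum_kN_k\le T$, and the arms are independent. Because (A2) holds along every sequence, its error terms are uniform over the arms considered below. Put $\nu_k=\eta_k\sqrt{N_k/L}$.

For bounded $\nu_k$, (A2)(ii) and (2.1) give the following facts:

- $z_k-\nu_k$ satisfies the LDP with rate $y^2$.
- $z_k'-\nu_k$ satisfies it with rate $y^2/2$.
- A new estimate in (T3) errs by at least $\delta\sqrt{L/N_k}$ with probability at most $d^{-2}$, because its sample is $\lceil L\rceil$ times larger.

**Part (a).** Each arm is flagged with probability $d^{-\delta^2+o(1)}$, so Markov's inequality handles (T1). Each $H_t$ has mean zero and variance at most $\|\boldsymbol q_t\|_2^2$, so Chebyshev's inequality handles (T2). For (T3),
$$
\mathbb E\sum_{k\in S}N_k\le Td^{-(\sqrt\zeta+\delta)^2+o(1)}=o(\varepsilon T/L^2),
$$
and a union bound covers the new estimates. Lastly, on $\{(x,y):x\le-a_1-\kappa,\ |y|\le\delta\}$ we have $\mathcal I_0\ge(a_1+\kappa-b\delta)^2/a_1^2>1$. By a union bound, no $(e_k,z_k)$ lies in this set, with probability tending to one.

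**Part (b).** Call an arm *bad* if it is unflagged and $e_k\le-A-\kappa$. Suppose that, along some sequence of instances and sample sizes, the event "the audit accepts and some arm is bad" has probability bounded away from zero. We pass to subsequences freely.

An arm with $|\nu_k|\ge3$ is unflagged with probability at most $d^{-2}$. This follows from (A2)(ii) if $\eta_k\to0$, and from (A2)(iii) if $\eta_k$ stays away from zero. Such arms can therefore be ignored.

Cover $[-3,3]$ by finitely many intervals of length $\delta$. For one of them, say $[\nu,\nu+\delta]$, the event keeps non-vanishing probability when the bad arm is required to lie in $\mathcal B=\{k:\nu_k\in[\nu,\nu+\delta]\}$. Write $|\mathcal B|=d^{\chi+o(1)}$ with $\chi\in[0,1]$.

For a bad arm of $\mathcal B$, the vector $(e_k,z_k-\nu_k)$ lies in the closed set $\{x\le-A-\kappa,\ y\ge-\nu-2\delta\}$. By the LDP and a union bound, this set must contain a point with $\mathcal I_0\le\chi$. Write that point as $-(a_1u+bw',w')$, and then replace $u$ by $|u|$. We obtain
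$$
u^2+w'^2\le\chi\le1,\qquad a_1u+bw'\ge A+\kappa,\qquad w'\le\nu+2\delta .
$$
Since $a_1u\le A$, we have $bw'\ge\kappa$, so $w'\ge8\delta$. Put $w=w'-4\delta\in(0,1)$. Then
$$
\chi>u^2+w^2,\qquad a_1u+bw>A,\qquad \nu_k\ge w+2\delta\quad(k\in\mathcal B).
$$
The middle inequality shows that $(u,w)\notin K_\zeta$, which leaves two cases.

*Case 1: $u^2+2w\sqrt\zeta>\zeta$.* Then $\chi>(\sqrt\zeta-w)^2$. Each arm of $\mathcal B$ enters $S$ independently, with probability at least $d^{-(\sqrt\zeta-w)^2-o(1)}$. So one of them does, with probability tending to one. Either (T3) rejects at once, or it re-measures that arm. In the latter case it rejects with probability tending to one, because $\nu_k>2\delta$.

*Case 2: $u^2+2w^2>1/2$.* Then $\chi-w^2>\max\{0,\frac12-2w^2\}$. Choose a grid point $t\in[2w,2w+\delta]$, and let $\tilde q_k=\Pr(z_k'>t)$. For all $k$ we have $q_{k,t}\le d^{-2w^2+o(1)}$. For $k\in\mathcal B$ we have $\tilde q_k\ge d^{-w^2/2-o(1)}$, since $t-\nu_k\le w$. The two half-samples are independent and identically distributed, so
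$$
\mathbb EH_t=\sum_k(\tilde q_k-q_{k,t})^2\ge d^{\chi-w^2-o(1)},
$$
$$
\operatorname{Var}H_t\le\sum_k(\tilde q_k+q_{k,t})^2\le2\,\mathbb EH_t+8\|\boldsymbol q_t\|_2^2 .
$$
As $\|\boldsymbol q_t\|_2\le d^{1/2-2w^2+o(1)}$, the mean exceeds both the threshold and the standard deviation by a power of $d$. So (T2) rejects with probability tending to one.

Both cases contradict our supposition. ∎

### Proof of Corollaries 2.1 and 2.2

By Section A.3, the least $r_2$ for which $(a_1,r_2)$ is achievable is $\max\{a_2,(a_1^2+A^2)/(2a_1)\}$, because $J_1=\{a_1/2\}$. The pair $(a_2,a_2)$ also satisfies (2.2). Each bound in Step 4 of the proof of Lemma A.2 uses the guarantee on one class only. This proves Corollary 2.1.

For Corollary 2.2, we have $b^2=a_2^2-a_1^2$ and $\varrho=a_2^2/a_1^2$.

(i) Let $\zeta\ge1$. The first constraint of $K_\zeta$ gives $u^2+2w\le\frac12-2w^2+2w\le1$, which implies the second. By Cauchy–Schwarz, the maximum of $a_1u+bw$ is $(a_1^2/2+b^2/4)^{1/2}=\frac12(a_1^2+a_2^2)^{1/2}$. Substituting gives the formula. For $\varrho\ge1$, the inequality $\varrho+5\le8\sqrt\varrho$ is equivalent to $\sqrt\varrho\le4+\sqrt{11}$.

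(ii) Let $\zeta\le1/2$. The second constraint gives $w\le\sqrt\zeta$, and hence implies the first. For $b\ge a_1$, the maximum is attained at $u=a_1\sqrt\zeta/b$ and equals $\sqrt\zeta\,a_2^2/(2b)$. Substituting gives the formula.

(iii) The largest $w$ in $K_\zeta$ is $w_*=\min(1,\sqrt\zeta)/2$, so $bw_*\le A\le bw_*+a_1$. This gives the asymptotic formula. The product bound follows because (2.2) implies $4r_1r_2\ge A^2$. ∎

### Proof of Lemma 3.1

Take $F_\eta=\mathrm{Normal}(\gamma+\eta,1)$ for $\eta\in\mathbb R$, before the rescaling in (2.1). Then
$$
\mathcal I_\eta(x,y)=\tfrac14x^2+\tfrac12\big(y+\tfrac12(\gamma+\eta)x\big)^2,
$$
which gives the stated curvatures. Let $\psi$ be the log-partition function of the normal family, and let $\vartheta,\vartheta'$ be the natural parameters of the two laws in (A1). The left side of (A1) equals $\psi((1+s)\vartheta-s\vartheta')-(1+s)\psi(\vartheta)+s\psi(\vartheta')$. A second-order Taylor expansion proves (A1).

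For (A2), plug in the sample mean and variance. Write the observations as $\sigma(\gamma+\eta+Z_j)$, and let $\bar Z$ and $s^2$ be the sample mean and variance of the standard normals $Z_j$. Then
$$
\hat\theta-\theta=\log s^2,\qquad \hat\eta-\eta=\bar Z/s+(\gamma+\eta)(1/s-1).
$$
We use the moderate deviation theorem (Dembo and Zeitouni 1998, Theorem 3.7.1). It applies to centered i.i.d. vectors with invertible covariance $\Sigma$ and a moment generating function finite near zero. When $L\to\infty$ and $L=o(N)$, it states that $\sqrt{N/L}$ times their average satisfies the LDP with speed $L$ and rate $\frac12h^\top\Sigma^{-1}h$.

Apply it to $(Z_j^2-1,Z_j)$, for which the rate is $x^2/4+g^2/2$. Outside an event of probability $O(e^{-cN^{1/5}})$, both averages have absolute value at most $N^{-2/5}$. For bounded $\eta$, linearizing the display then costs $O(N^{-4/5})$. As $\eta\to0$, the linear part converges to the map $(x,g)\mapsto(x,g-\gamma x/2)$, which proves (ii). The law of $\log s^2$ does not involve $\eta$, which gives (i). For (iii), the display shows that $|\hat\eta-\eta|<|\eta|/2$ for all $|\eta|\ge c$, except with probability exponentially small in $N$. ∎

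### Proof of Proposition 3.1

**(i)** Put $B=4TR/d$ and $m=(16B)^p\le T/d$. Give $d-1$ arms the law $\mathrm{Normal}(0,m)$, and give the last arm the law $\mathrm{Normal}(0,T-(d-1)m)$. We have
$$
\sum_k(n_k-T\lambda_k)_+=\sum_k(T\lambda_k-n_k)_+\le T\mathcal R.
$$
So some $k<d$ has $\mathbb E(n_k-m)_+\le B/2$, and hence $\Pr(n_k\le m+B)\ge1/2$.

Now replace each observation of this arm, with probability $\phi=1/(4m)$, by a random sign times $\sqrt m\,\phi^{-1/(2p)}$. The new law has $2p$-th absolute moment at most $4m^p$. Its variance is $m(1+\Delta)$, where $\Delta=\phi^{1-1/p}-\phi\in[4B/m,1]$. It therefore belongs to $\mathcal M_p$.

Since $m\le T/2$, the new instance has $T\lambda_k\ge m(1+\Delta/3)$. By coupling, the event $n_k\le m+B$ still has probability at least $\frac12(1-\phi)^{2m}\ge\frac14$. On this event $n_k\le m(1+\Delta/4)$, so $\mathcal R\ge\Delta/15$. The regret is at least $\Delta/60\ge(16B)^{1-p}/240$.

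**(ii)** We use the median-of-means bound (Bubeck et al. 2013, Lemma 2). Let $\delta\le1/2$, and take $n\ge C\log(1/\delta)$ i.i.d. variables with central $p$-th absolute moment at most $v$. An estimator that uses neither $p$ nor $v$ then has error at most $Cv^{1/p}(\log(1/\delta)/n)^{1-1/p}$, with probability at least $1-\delta$.

Apply this to the variables $(X_{2j}-X_{2j-1})^2/2$ with $\delta=T^{-4}$. With probability at least $1-T^{-2}$, for all arms $k$ and all $n\in[2B,T]$,
$$
\Big|\frac{\hat\sigma_{k,n}^2}{\sigma_k^2}-1\Big|\le C'\Big(\frac{\log T}n\Big)^{1-1/p}\le\frac B{2n}+g,\qquad g:=C'\Big(\frac{2C'\log T}B\Big)^{p-1}.
$$
For $C_p$ large, $g\le1/2$. It follows that
$$
\frac{n-2B}{(1+g)\sigma_k^2}\le\frac{n-B}{\hat\sigma_{k,n}^2}\le\frac n{(1-g)\sigma_k^2}.
$$
The policy pulls each arm $2B$ times, and then always pulls an arm minimizing the middle expression. As in Carpentier et al. (2011), compare arms $j$ and $k$ at the last pull of $j$. This gives
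$$
\frac{n_j-1-2B}{(1+g)\sigma_j^2}\le\frac{n_k}{(1-g)\sigma_k^2},
$$
which also holds trivially if $n_j=2B$. Multiplying by $\sigma_j^2$ and summing over $j$ yields
$$
T-(2B+1)d\le\frac{1+g}{1-g}\cdot\frac{n_k}{\lambda_k}.
$$
Hence $\mathcal R=O(Bd/T+g)$. The failure event adds at most $1/T$ to the regret. ∎
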